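\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\PP}{\mathcal{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\voc}{\sigma}
\newcommand{\lrule}{\leftarrow}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Stable-Unstable Semantics:\\ The Polynomial Hierarchy with NOR Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Combined logic programs extend answer set programming by letting one normal
program require that another has no matching stable model. Bogaerts, Janhunen
and Tasharrofi showed that, for each fixed $k\geq 1$, it is
$\Sigma^P_k$-complete to decide whether a finite propositional program of
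nesting depth $k$ has a stable-unstable model. Their argument goes through
disjunctive programs for $k=2$ and is sketched for larger $k$. Proofs for
related languages go through quantified Boolean formulas. In this paper, we
give a complete proof that needs no previously known complete problem. It
starts from the quantifier definition of $\Sigma^P_k$ and treats all $k$ at
once. The reduction uses a single kind of rule, the NOR gate, which serves for
guessing, computing and testing. Its correctness rests on the fact that the
reduct of such rules is a set of facts. The $D^P$-completeness result for
independent pairs of programs follows from the case $k=1$.
\end{abstract}

\noindent\textbf{Keywords:} stable-unstable semantics, polynomial hierarchy,
Boolean circuits

%---------------------------------------------------------------------------
\section{Introduction}
\label{sec:intro}

In answer set programming (ASP), the solutions of a problem are represented by
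the stable models of a logic program \citep{GL88}. For finite propositional
normal programs, the existence of a stable model is NP-complete \citep{MT91}.
Disjunction raises the complexity to the second level of the polynomial
hierarchy (PH) \citep{EG95}, but no further.

\citet{BJT16} reach every level of the PH without leaving normal rules. A
\emph{combined program} consists of a generator and a tester, and its
\emph{stable-unstable models} are those stable models of the generator that
the tester cannot match. The tester may itself be a combined program. Their
main complexity result, Theorem~7.4 of their paper, says that for finite
programs of fixed depth $k$ the existence of such a model is
$\Sigma^P_k$-complete.

The known ways to this result start from another completeness theorem, either
for disjunctive programs or for quantified Boolean formulas (QBFs) with a
matrix in normal form. In this paper, we show that this detour is unnecessary.
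A language in $\Sigma^P_k$ is given by a condition
\[
  \exists y_1\,\lnot\exists y_2\,\cdots\,\lnot\exists y_k\; R(w,y_1,\dots,y_k)
\]
with $R$ decidable in polynomial time, and the stable-unstable semantics has
the same prefix. It thus remains to guess the strings $y_i$, to compute $R$,
and to test the result. One kind of rule does all three. The rule
$a\lrule\lnot b\land\lnot c$ is a NOR gate. Two gates feeding each other guess
a bit, an acyclic network of gates computes $R$, and a gate feeding itself
tests the output.

Neither the theorem nor these gadgets are new; our contribution is the shorter
route. The only nontrivial fact about computation that it needs is the textbook
simulation of a deterministic machine by a circuit. That fact involves neither
alternation nor logic programs, and we include its proof.

Section~\ref{sec:related} compares our proof with earlier ones.
Sections~\ref{sec:prelim} and~\ref{sec:semantics} contain the background and
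the definitions. The proof is in Section~\ref{sec:proof}, and
Section~\ref{sec:concl} concludes.

%---------------------------------------------------------------------------
\section{Related Work}
\label{sec:related}

For $k=2$, \citet[Theorem~4.4]{BJT16} obtain hardness from the representation
of a disjunctive program by two normal ones \citep{JNSSY06}. This relies in
turn on the saturation proof of \citet{EG95}. For larger $k$, they sketch an
induction in which the inner program plays the role of a
$\Sigma^P_{k-1}$ oracle. The hardness half of that induction needs more than
completeness at level $k-1$. An oracle machine may ask many adaptive questions,
whereas a combined program consults one fixed inner program once, and succeeds
only on a negative answer.

The closest and simplest earlier arguments that we know are reductions from
QBFs. \citet[Example~4.5]{BJT16} give one for $k=2$. They guess variables with
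even loops, evaluate a DNF matrix, and reject with an odd loop. We keep their
two kinds of loop. \citet[Theorem~3]{ART19} treat all levels for the related
language ASP(Q). They prove membership by an induction with oracles, and
hardness by translating a 3-CNF or 3-DNF matrix, depending on the innermost
quantifier, into a stratified program with constraints. \citet{FLRSS21} also
use translations from and to QBFs for their quantified programs.

The QBF route can be adapted to combined programs of any depth, and its two
cases can be merged by negating the matrix. It still depends on the
completeness of QBFs in normal form \citep{Sto76,Wra76}. To prove that result,
one simulates the predicate $R$ and expresses the simulation in normal form.
This introduces auxiliary variables, which have to join the innermost block:
existentially for CNF and universally for DNF. The reduction to ASP then turns
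the normal form back into rules that evaluate it. We omit both conversions,
since a gate of the simulating circuit already is a rule. The three routes to
hardness compare as follows, where each arrow needs a correctness argument.
\begin{center}\small
\begin{tabular}{@{}ll@{}}
\hline
Via disjunction ($k=2$) &
$R\to$ circuit $\to$ normal-form QBF $\to$ disjunctive program $\to$ rules\\
Via QBFs & $R\to$ circuit $\to$ normal-form QBF $\to$ rules\\
This paper & $R\to$ circuit $\to$ rules, one per gate\\
\hline
\end{tabular}
\end{center}
Our last step needs no results on stratification or splitting. It uses the same
three-line lemma for guessing, computing and testing.

The remaining ingredients are classical. Lemma~\ref{lem:nor} is the
correspondence between stable models of negative programs and kernels of
digraphs \citep{DT96}, stated with parameters. It is also an easy case of the
theorem of \citet{Fag94} on program completion. \citet{HMN00} translate Boolean
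expressions into normal programs connective by connective. At the level of NP,
\citet{MR03} work directly from Turing machines. They prove the stronger
statement that one non-ground program serves for all machines, which takes a
considerably larger encoding.

%---------------------------------------------------------------------------
\section{Preliminaries: Programs and Circuits}
\label{sec:prelim}

\subsection{Logic Programs}

A \emph{vocabulary} $\voc$ is a finite set of atoms. An \emph{interpretation}
is a subset $I\subseteq\voc$, which we also view as a truth assignment. A
\emph{normal program} $\PP$ over $\voc$ is a finite set of rules
\[
  a\lrule c_1\land\dots\land c_n\land\lnot b_1\land\dots\land\lnot b_m
  \qquad(n,m\geq 0)
\]
with atoms from $\voc$. The atom $a$ is the \emph{head}, and a rule with empty
body is a \emph{fact}. The \emph{reduct} of $\PP$ with respect to $I$ is
obtained by deleting the rules with some $b_j\in I$ and then deleting all
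negative literals. The reduct has a least model, which forward chaining
computes in polynomial time. If this model equals $I$, then $I$ is
\emph{stable}.

A program may come with a set $\tau\subseteq\voc$ of \emph{parameters}, none of
which is a head. By a \emph{stable model} of such a program we always mean a
parameterized one: an $I\subseteq\voc$ that is stable for $\PP$ extended with
the facts $I\cap\tau$. This too can be checked in polynomial time. Vocabularies
and parameters are listed as part of the input. As in
\citet[Example~4.3]{BJT16}, they may contain atoms that occur in no rule.

\subsection{The Polynomial Hierarchy}

We use the standard quantifier definition \citep[Chapter~5]{AB09}, which is
equivalent to the definition by oracles \citep{Sto76,Wra76}. A language $L$ is
in $\Sigma^P_k$ if there are a polynomial $p$ and a polynomial-time predicate
$R$ such that $w\in L$ iff
$\exists y_1\forall y_2\exists y_3\cdots R(w,y_1,\dots,y_k)$. Here the $k$
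quantifiers alternate and range over $\{0,1\}^{p(|w|)}$. Writing $\forall$ as
$\lnot\exists\lnot$, and absorbing a final negation into $R$, we get the form
\begin{equation}\label{eq:ph}
  w\in L \iff
  \exists y_1\,\lnot\exists y_2\,\cdots\,\lnot\exists y_k\; R(w,y_1,\dots,y_k).
\end{equation}
The class $D^P$ consists of the differences $L_1\setminus L_2$ of languages in
$\mathrm{NP}=\Sigma^P_1$. All reductions are polynomial-time many-one.

A \emph{NOR circuit} is an acyclic circuit in which each gate has at most two
predecessors and is true iff none of them is true. Such gates express the
constants, negation and disjunction, and hence every Boolean function. The
following simulation is standard; see \citet{Lad75} or
\citet[Chapter~6]{AB09}.

\begin{lemma}\label{lem:circuit}
Fix $k$, $p$ and $R$ as above. From $w$ one can compute in polynomial time a NOR
circuit whose inputs are the bits of $y_1,\dots,y_k$ and whose output is
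$R(w,y_1,\dots,y_k)$.
\end{lemma}

\begin{proof}
Take a deterministic one-tape machine for $R$ that leaves its verdict in the
first cell and then idles. Its run fits into a table of polynomial size with one
row per step. An entry records a tape symbol, together with the state if the
head is there, and is coded by a constant number of bits. Given $w$, an entry of
the first row depends on at most one input bit. Every later entry is a fixed
function of at most three entries of the preceding row, and the verdict is a
function of one entry of the last row. Use a constant-size NOR circuit for each
of these functions.
\end{proof}

%---------------------------------------------------------------------------
\section{Stable-Unstable Semantics}
\label{sec:semantics}

We recall the definitions of \citet[Section~7]{BJT16}, with the components of a
program numbered from the outside in.

\begin{definition}[$k$-combined program]
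Let $\PP_1,\dots,\PP_k$ be normal programs over $\voc_1,\dots,\voc_k$. Suppose
that the parameters of $\PP_i$ are $\voc_{i-1}\cap\voc_i$ for $i>1$; those of
$\PP_1$ are unrestricted. Put $\CC_k=\PP_k$ and $\CC_i=(\PP_i,\CC_{i+1})$ for
$i<k$. Then $\CC_1$ is a \emph{$k$-combined program}. A $2$-combined program is
\emph{independent} if $\voc_1\cap\voc_2=\emptyset$.
\end{definition}

\begin{definition}[Stable-unstable model]\label{def:su}
The \emph{stable-unstable models} of $\CC_k$ are the stable models of $\PP_k$.
For $i<k$, those of $\CC_i$ are the stable models $I$ of $\PP_i$ for which
$\CC_{i+1}$ has no stable-unstable model $J$ with
$J\cap\voc_i=I\cap\voc_{i+1}$.
\end{definition}

Set $\voc_0=I_0=\emptyset$. For interpretations $I_i\subseteq\voc_i$, let $S_i$
denote the condition
\[
  I_i \text{ is a stable model of } \PP_i
  \quad\text{and}\quad
  I_i\cap\voc_{i-1}=I_{i-1}\cap\voc_i .
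\]
Written out, Definition~\ref{def:su} says that $\CC_1$ has a stable-unstable
model iff
\begin{equation}\label{eq:su}
  \exists I_1\,\bigl(S_1\land\lnot\exists I_2\,
  \bigl(S_2\land\cdots\land\lnot\exists I_k\,S_k\bigr)\bigr).
\end{equation}
Both halves of the theorem come from comparing \eqref{eq:su} with
\eqref{eq:ph}.

%---------------------------------------------------------------------------
\section{The Polynomial Hierarchy with NOR Rules}
\label{sec:proof}

\begin{definition}[NOR program]
A \emph{NOR program} is a normal program in which every atom other than a
parameter is the head of exactly one rule, and every rule has the form
$a\lrule\lnot b_1\land\dots\land\lnot b_m$ with $m\leq 2$. The \emph{equation}
of this rule is $a\Leftrightarrow\lnot b_1\land\dots\land\lnot b_m$.
\end{definition}

\begin{lemma}\label{lem:nor}
The stable models of a NOR program are the solutions of its equations.
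\end{lemma}

\begin{proof}
The reduct with respect to $I$ consists of facts: the parameters in $I$, and the
heads of the rules whose bodies $I$ satisfies. Its least model is the set of
these facts. This set agrees with $I$ on the parameters, and it agrees with $I$
on a head $a$ iff $I$ satisfies the equation of the rule for $a$.
\end{proof}

We use NOR rules in three ways. The right-hand column states exactly what their
equations say.
\begin{center}
\begin{tabular}{@{}lll@{}}
\hline
\emph{Guess} $x$ & $x\lrule\lnot x'$ and $x'\lrule\lnot x$
  & $x'$ is the opposite of $x$\\
\emph{Gate} $g$ & $g\lrule\lnot b_1\land\dots\land\lnot b_m$
  & $g$ is the NOR of $b_1,\dots,b_m$\\
\emph{Test} $o$ & $f\lrule\lnot f\land\lnot o$
  & $f$ is false and $o$ is true\\
\hline
\end{tabular}
\end{center}
For the last line, note that $f\Leftrightarrow\lnot f\land\lnot o$ fails when
$f$ is true, and reduces to $o$ when $f$ is false.

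\begin{theorem}[\citealp{BJT16}]\label{thm:main}
For every fixed $k\geq 1$, deciding whether a finite $k$-combined program has a
stable-unstable model is $\Sigma^P_k$-complete.
\end{theorem}

\begin{proof}
\emph{Membership.} The condition $S_i$ mentions no $I_j$ with $j>i$, so the
quantifiers of \eqref{eq:su} can be moved to the front. The quantifier on $I_i$
lies under $i-1$ negations. We therefore obtain
\[
  \exists I_1\,\forall I_2\,\exists I_3\cdots\;
  \bigl(S_1\land\lnot(S_2\land\cdots\land\lnot S_k)\bigr)
\]
with $k$ alternating quantifiers. Each $I_i$ can be coded by a bit string as
long as the input, ignoring surplus bits, and each $S_i$ can be checked in
polynomial time. Hence the problem is in $\Sigma^P_k$.

\emph{Hardness.} Let $L$ be given by \eqref{eq:ph}. For an input $w$, compute
the circuit of Lemma~\ref{lem:circuit} and regard its nodes as atoms. Let $X_i$
be the set of input nodes for $y_i$, and let $o$ be the output node. Using new
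atoms $x'$ and $f$, define:
\begin{itemize}
\item for $i<k$, the program $\PP_i$ guesses every $x\in X_i$;
\item the program $\PP_k$ guesses every $x\in X_k$, contains the rule of every
  gate, and tests $o$.
\end{itemize}
Let $\voc_i$ be $\voc_{i-1}$ together with the heads of $\PP_i$. Then each
$\PP_i$ is a NOR program over $\voc_i$ with parameters $\voc_{i-1}$. Together
they form a $k$-combined program, computable from $w$ in polynomial time.

Since $\voc_{i-1}\subseteq\voc_i$, Lemma~\ref{lem:nor} shows that $S_i$ holds
iff $I_i$ keeps the values of $I_{i-1}$ on $\voc_{i-1}$ and solves the equations
of $\PP_i$. For $i<k$, choosing such an $I_i$ is the same as choosing arbitrary
values $y_i$ for $X_i$. Thus $I_{k-1}$ records $y_1,\dots,y_{k-1}$. For $i=k$,
the guesses again allow arbitrary values $y_k$. As the circuit is acyclic, the
gate equations then have exactly one solution, and it gives $o$ the value
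$R(w,y_1,\dots,y_k)$. The test can be satisfied iff this value is true. So
$\exists I_k\,S_k$ is equivalent to $\exists y_k\,R(w,y_1,\dots,y_k)$, and
\eqref{eq:su} becomes the right-hand side of \eqref{eq:ph}. Hence the program
has a stable-unstable model iff $w\in L$.
\end{proof}

The proof shows that hardness already holds when all components are NOR programs
and $\PP_1$ has no parameters.

\begin{example}
For $\exists x\,\lnot\exists y\,\lnot\exists z\,(\lnot x\land(y\lor z))$, the
construction gives
\begin{align*}
\PP_1&=\{\,x\lrule\lnot x'.\quad x'\lrule\lnot x.\,\},\\
\PP_2&=\{\,y\lrule\lnot y'.\quad y'\lrule\lnot y.\,\},\\
\PP_3&=\{\,z\lrule\lnot z'.\quad z'\lrule\lnot z.\quad
  g\lrule\lnot y\land\lnot z.\quad o\lrule\lnot x\land\lnot g.\quad
  f\lrule\lnot f\land\lnot o.\,\}.
\end{align*}
The atom $x$ reaches $\PP_3$ as a parameter of $\PP_2$. An interpretation of
$\voc_2$ can be matched by a stable model of $\PP_3$ iff it makes $x$ false. The
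stable-unstable models of $(\PP_2,\PP_3)$ are therefore the stable models of
$\PP_2$ that contain $x$. This leaves $\{x'\}$ as the only stable-unstable model
of $(\PP_1,(\PP_2,\PP_3))$.
\end{example}

The case $k=2$ is the first half of Theorem~4.4 of \citet{BJT16}. The second
half follows from the case $k=1$, without appeal to the SAT-UNSAT problem.

\begin{corollary}
Deciding whether a finite independent $2$-combined program has a stable-unstable
model is $D^P$-complete.
\end{corollary}

\begin{proof}
An independent pair $(\PP_1,\PP_2)$ has a stable-unstable model iff $\PP_1$ has
a stable model and $\PP_2$ has none. By the case $k=1$, this is a difference of
two NP conditions. Conversely, let $L_1,L_2\in\mathrm{NP}$. Given $w$, apply the
reduction for $k=1$ to each language, using disjoint sets of atoms. The two
programs have no parameters and form an independent pair. It has a
stable-unstable model iff $w\in L_1\setminus L_2$.
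\end{proof}

%---------------------------------------------------------------------------
\section{Conclusion}
\label{sec:concl}

We have proved the $\Sigma^P_k$-completeness of finite $k$-combined programs,
for every fixed $k$, directly from the quantifier definition of the class. The
semantics supplies the quantifier prefix, and NOR rules supply the guesses and
the polynomial-time predicate. No disjunctive programs, normal forms of QBFs or
oracle machines are needed along the way, and the only property of stable models
used for hardness is that a reduct without positive bodies is a set of facts.

%---------------------------------------------------------------------------
\end{document}
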